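\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of the Modular Stabilization and Strict CLF
Theorems for the Unicycle in Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2025, Todorovski, Kim, and Krsti\'c gave four feedback laws that park the
unicycle in polar coordinates, each with a family of strict control Lyapunov
functions (CLFs). This note proves their three theorems by one short argument,
with the same feedback laws and the same CLFs. Stability holds because all four
closed loops have the form of a damped oscillator. The CLF property reduces to
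checking one sign on one curve, without differentiating the CLF along the closed
loop. For the two passivity-based laws, the original condition
$k_1k_3\ge k_2^2$ is removed from the stability claim and relaxed to
$16k_1k_3\ge k_2^2$ in the CLF claim. A separate calculation gives explicit
convergence rates under the original gain conditions.
\end{abstract}

\section{Introduction}

No continuous time-invariant feedback asymptotically stabilizes the unicycle in
Cartesian coordinates \cite{brockett}. The obstruction can be avoided by letting
the feedback depend on time \cite{coron}, by switching \cite{hespanha}, or by
using coordinates that are singular at the target \cite{astolfi}.

Polar coordinates belong to the last category. Aicardi et al.\ \cite{aicardi}
use them to prove convergence with a nonstrict energy function. Strict Lyapunov
functions for that design appear in \cite{han}, on bounded sets, and in
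\cite{wang}, globally. Restrepo et al.\ \cite{restrepo} obtain a strict CLF by
backstepping. Todorovski, Kim, and Krsti\'c \cite{tkk} separate the velocity
design from the steering design and present two backstepping laws, GloBa and
BAR-FLi, and two passivity-based laws, BoLSA and BAgAl. Their Theorems 1--3
assert that each law is globally asymptotically stabilizing on its state space
and that an explicit family of composite functions consists of strict CLFs.

The method of \cite{tkk} is to show that an angular function decreases strictly
along the closed loop, and then to apply a proposition on composite functions.
For BoLSA this takes a trigonometric lemma and a chain of domination estimates.
The proofs for BAgAl and for the proposition are omitted. The extended version
\cite{part1} keeps this method: it derives a common energy for the
passivity-based laws and makes it strict case by case. The resulting estimates
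for GloBa and BoLSA are reused in \cite{vessel}.

In this note we treat the two assertions separately, and each becomes easy.
Stability needs only the energy. The CLF property does not involve the given
feedback at all: steering can decrease a function wherever that function varies
with the line-of-sight (LoS) angle, so only one curve remains to be inspected.
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:decay}, on
which the proof does not depend, adds closed-loop decay estimates. It also shows
that the BAgAl function of \cite{tkk} can increase along its own closed loop for
gains allowed there, so closed-loop decrease cannot prove \cite[Thm.~3]{tkk} as
stated.

Several ingredients are known. The energy argument goes back to \cite{aicardi}
and is recalled for that controller in \cite{part1}, whose notation
$\Delta,\Gamma$ we borrow. Error systems with skew-symmetric coupling are
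standard in backstepping \cite{kkk}. Testing a CLF only where the inputs lose
their effect is the viewpoint of Artstein and Sontag \cite{artstein,sontag}. It
is applied to the unicycle in \cite[Sec.~IV-A]{part2}, in the opposite
direction, to deduce $L_gV\neq0$ from the CLF property. Our contribution is the
test in Lemma~\ref{lem:curve}, its verification for the functions of
\cite{tkk}, and the shorter proof that results.

\section{Modular Feedback Laws for the Unicycle}

With distance $\rho>0$, polar angle $\delta$, LoS angle $\gamma$, forward
velocity $v$, and angular velocity $\omega$, the unicycle is
\begin{equation}\label{eq:plant}
\dot\rho=-v\cos\gamma,\qquad
\dot\delta=\frac v\rho\sin\gamma,\qquad
\dot\gamma=\frac v\rho\sin\gamma-\omega .
\end{equation}
This section restates the setting of \cite{tkk}. All gains $k_i$ are positive,
and
\[
q=\sqrt{k_1/k_3},\qquad \kappa=\sqrt{k_1k_3}/k_2 .
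\]

\paragraph{a) Forward velocity feedback.}
Every design takes $v=k_1\rho\cos\gamma$ and
$\omega=\frac{k_1}{2}\sin2\gamma+\tilde\omega(\delta,\gamma)$, which gives
\begin{equation}\label{eq:loop}
\dot\rho=-k_1\rho\cos^2\gamma,\qquad
\dot\delta=\frac{k_1}{2}\sin2\gamma,\qquad
\dot\gamma=-\tilde\omega .
\end{equation}

\paragraph{b) State spaces and stability.}
Each design has an angular domain $\hat{\mathcal T}$ and two functions
$\Delta(\delta)$, $\Gamma(\gamma)$:
\begin{center}
\begin{tabular}{lllll}
\hline
Law & Result in \cite{tkk} & $\hat{\mathcal T}$ & $\Delta$ & $\Gamma$\\
\hline
GloBa & Thm.~1 & $\R\times\R$ & $\delta$ & $\gamma$\\
BAR-FLi & Thm.~1 & $(-\pi,\pi)\times\R$ & $2\tan(\delta/2)$ & $\gamma$\\
BoLSA & Thm.~2 & $\R\times(-\pi,\pi)$ & $\delta$ & $2\tan(\gamma/2)$\\
BAgAl & Thm.~3 & $(-\pi,\pi)^2$ & $2\tan(\delta/2)$ & $2\tan(\gamma/2)$\\
\hline
\end{tabular}
\end{center}
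Thus $\Delta'=d\Delta/d\delta$ equals $1$ or $1+\Delta^2/4$. The state space is
$\hat{\mathcal S}=\{\rho>0\}\times\hat{\mathcal T}$, and the size of a state is
$|(\rho,\delta,\gamma)|_{\hat{\mathcal S}}=\rho+|\Delta|+|\Gamma|$. We also
write $\Sigma=\{\rho\ge0\}\times\hat{\mathcal T}$.

\begin{definition}[{\cite[Def.~1]{tkk}}]\label{def:gas}
The origin is \emph{globally asymptotically stable (GAS) on $\hat{\mathcal S}$}
if, for some $\beta\in\mathcal{KL}$, all solutions of \eqref{eq:loop} starting
in $\hat{\mathcal S}$ satisfy
$|(\rho,\delta,\gamma)(t)|_{\hat{\mathcal S}}\le
\beta(|(\rho_0,\delta_0,\gamma_0)|_{\hat{\mathcal S}},t)$ for all $t\ge0$.
\end{definition}

\paragraph{c) Steering laws.}
The backstepping laws, GloBa and BAR-FLi, are
\begin{equation}\label{eq:back}
\begin{gathered}
\tilde\omega=k_4z+\Delta'\left(\frac{k_1k_2\sin2\gamma}{2(1+4k_2^2\Delta^2)}
+k_3\psi\Delta\right),\\
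z=\gamma+\tfrac12\arctan(2k_2\Delta),\qquad
\psi=\frac{\sin(2z-2\gamma)+\sin2\gamma}{2z}.
\end{gathered}
\end{equation}
Here $\psi=\frac{\sin z}{z}\cos(z-2\gamma)$ is smooth across $z=0$. The
passivity-based laws, BoLSA and BAgAl, are
\begin{equation}\label{eq:pass}
\tilde\omega=k_2\sin\gamma+k_3\cos\gamma\,\cos^4\!\frac\gamma2\;\Delta'\Delta,
\qquad\text{and for them we set}\quad
z=2\tan\frac\gamma2,\quad \psi=\cos\gamma\,\cos^2\frac\gamma2 .
\end{equation}
In all four cases, let
\[
\boxed{X=\Delta,\qquad Y=qz,\qquad U=X^2+Y^2,\qquad \xi=(\rho,X,Y).}
\]
The map $(\delta,\gamma)\mapsto(X,Y)$ is a diffeomorphism of
$\hat{\mathcal T}$ onto $\R^2$ that fixes the origin. Since
$|z-\Gamma|\le k_2|\Delta|$, there is a constant $c\ge1$ such that the
Euclidean norm of $\xi$ satisfies
\begin{equation}\label{eq:norm}
c^{-1}|\xi|\le|(\rho,\delta,\gamma)|_{\hat{\mathcal S}}\le c|\xi|
\qquad\text{on }\Sigma .
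\end{equation}

\paragraph{d) Composite Lyapunov functions.}
The angular functions, denoted $V_{\delta\gamma}$ in \cite{tkk}, are
\begin{align}
W&=U &&\text{(GloBa, BAR-FLi)},\label{eq:Wback}\\
W&=k_3\Big(1+\frac{2q^2+U}{2qk_2}\Big)U+(X+Y)^2
&&\text{(BoLSA)},\label{eq:Wbolsa}\\
W&=a\Big[\Big(1+\frac U4\Big)^3-1\Big]+\frac{(X+Y)^2}{4},\quad
a=\frac{\max\{k_1q,\,2\sqrt{k_1k_2}\}}{3k_2q^2}
&&\text{(BAgAl)}.\label{eq:Wbagal}
\end{align}
(The quantity called $U$ in \cite[Thm.~3]{tkk} is our $U/4$.) A
\emph{composite} of $W$ is a function $V=\mathcal V(\rho^2,W)$ or
$V=\mathcal V(W,\rho^2)$, where $\mathcal V\in C^1([0,\infty)^2)$ is positive
definite, tends to infinity with the sum of its arguments, and has positive
partial derivatives away from $(0,0)$. Subscripts $\rho,\delta,\gamma,X,Y$ will
denote partial derivatives.

\begin{definition}[{\cite[Def.~2]{tkk}, on all four domains as in
\cite[Def.~2]{part1}}]\label{def:clf}
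A function $V\in C^1(\Sigma)$ is a \emph{strict CLF} for \eqref{eq:plant} if
\begin{enumerate}
\item it lies between two class $\mathcal K$ functions of
$|(\rho,\delta,\gamma)|_{\hat{\mathcal S}}$, and
\item at each nonzero point of $\Sigma$, some $(v/\rho,\omega)\in\R^2$ gives
\begin{equation}\label{eq:clf}
\big[-V_\rho\,\rho\cos\gamma+(V_\delta+V_\gamma)\sin\gamma\big]\frac v\rho
-V_\gamma\,\omega<0 .
\end{equation}
\end{enumerate}
\end{definition}

\section{Stability and Families of CLFs}\label{sec:main}

The following statement contains Theorems 1--3 of \cite{tkk}. There, both parts
are asserted for BoLSA and BAgAl under the stronger assumption $\kappa\ge1$.

\begin{theorem}\label{thm:main}
Consider any of the four designs, with positive gains.
\begin{enumerate}
\item[(i)] The origin is GAS on $\hat{\mathcal S}$.
\item[(ii)] For BoLSA and BAgAl, assume also that $\kappa\ge1/4$, that is,
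$16k_1k_3\ge k_2^2$. Then every composite of $W$ is a strict CLF for
\eqref{eq:plant}, with bounds of class $\mathcal K_\infty$.
\end{enumerate}
\end{theorem}

We use two textbook facts. The first is LaSalle's principle
\cite[Thm.~4.4]{khalil}: if a $C^1$ function $E$ satisfies $\dot E\le0$ for a
smooth autonomous system, then every bounded solution approaches the largest
invariant subset of $\{\dot E=0\}$. The second is that a continuous, positive
definite, radially unbounded function on $\R^n$ lies between two
$\mathcal K_\infty$ functions of the norm \cite[Lemma~4.3]{khalil}.

\subsection{One oscillator for the four laws}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $k=k_4$ and $\sigma=k_2/\sqrt{1+4k_2^2\Delta^2}$ for \eqref{eq:back}, and
$k=k_2$ and $\sigma=0$ for \eqref{eq:pass}. In both cases,
\[
\tfrac12\sin2\gamma=\psi z-\sigma\Delta,\qquad
\dot z=-kz-k_3\psi\Delta'\Delta .
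\]
For \eqref{eq:back}, the first identity is the definition of $\psi$, because
$\sin(2z-2\gamma)=2\sigma\Delta$. The second holds because the fraction in
$\tilde\omega$ cancels the derivative of the arctangent. For \eqref{eq:pass},
both follow from $\sin\gamma=z\cos^2(\gamma/2)$ and
$\dot z=-\tilde\omega/\cos^2(\gamma/2)$. With $d=k_1\Delta'\sigma\ge0$ and
$g=\sqrt{k_1k_3}\,\Delta'\psi$, the closed loop is therefore
\begin{equation}\label{eq:osc}
\boxed{\dot\rho=-k_1\rho\cos^2\gamma,\qquad
\dot X=-dX+gY,\qquad \dot Y=-gX-kY.}
\end{equation}
This system is smooth on all of $\R^3$, leaves $\{\rho>0\}$ invariant, and
satisfies
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\xi|^2
=-k_1\rho^2\cos^2\gamma-dX^2-kY^2\le0 .
\]
Its solutions $\phi(t,\xi_0)$ are thus bounded and exist for all $t\ge0$.
Suppose the right side vanishes along a solution. Then $Y\equiv0$, and so
$dX\equiv gX\equiv0$. For \eqref{eq:back} we have $d>0$. For \eqref{eq:pass},
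$Y=0$ gives $\psi=1$ and $g>0$. Hence $X\equiv0$, then $\gamma\equiv0$, and
then $\rho\equiv0$. By LaSalle's principle, $|\phi(t,\xi_0)|$ decreases to zero
for every $\xi_0$.

The function $b(r,t)=\max_{|\eta|\le1}|\phi(t,r\eta)|$ is continuous,
nondecreasing in $r$, nonincreasing in $t$, and zero at $r=0$. It tends to zero
as $t\to\infty$, because monotone convergence of continuous functions to zero
is uniform on a compact set (Dini's theorem). By \eqref{eq:norm},
Definition~\ref{def:gas} holds with $\beta(r,t)=c\,b(cr,t)+re^{-t}$.
\end{proof}

\subsection{A sign test on one curve}

\begin{lemma}\label{lem:curve}
Let $W\in C^1(\hat{\mathcal T})$ be positive definite and radially unbounded in
$(X,Y)$. Suppose that
\begin{equation}\label{eq:test}
\boxed{W_\gamma=0\ \text{ and }\ (\delta,\gamma)\ne(0,0)
\quad\Longrightarrow\quad W_\delta\sin2\gamma<0 .}
\end{equation}
Then every composite $V$ of $W$ is a strict CLF, with bounds of class
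$\mathcal K_\infty$.
\end{lemma}

\begin{proof}
As a function of $\xi\in\R^3$, $V$ is continuous, positive definite, and
radially unbounded. With \eqref{eq:norm}, this gives the bounds. At a nonzero
point, $(V_\rho,V_\delta,V_\gamma)=(2p_1\rho,\,p_2W_\delta,\,p_2W_\gamma)$,
where $p_1,p_2>0$ are the partial derivatives of $\mathcal V$. If
$W_\gamma\ne0$, then $(v/\rho,\omega)=(0,W_\gamma)$ gives \eqref{eq:clf}. If
$W_\gamma=0$, take $(v/\rho,\omega)=(\cos\gamma,0)$. The left side of
\eqref{eq:clf} becomes
\[
-2p_1\rho^2\cos^2\gamma+\tfrac12p_2W_\delta\sin2\gamma .
\]
This is negative by \eqref{eq:test} if $(\delta,\gamma)\neq(0,0)$, and it
equals $-2p_1\rho^2<0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Each of \eqref{eq:Wback}--\eqref{eq:Wbagal} is smooth, vanishes at the origin,
and is at least a positive multiple of $U$. It remains to check
\eqref{eq:test}. Fix $(\delta,\gamma)\neq(0,0)$ with $W_\gamma=0$.

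\emph{Backstepping designs.} Here $W_\gamma=2q^2z$, so $z=0$ and $\Delta\ne0$.
Then $W_\delta=2\Delta'\Delta$ has the sign of $\Delta$, while
$\sin2\gamma=-2\sigma\Delta$ has the opposite sign.

\emph{Passivity-based designs.} Up to a factor $1/4$ for BAgAl, which does not
affect \eqref{eq:test}, $W$ equals
\begin{equation}\label{eq:H}
H=F(U)+(X+Y)^2,\qquad
f:=F'(U)=\begin{cases}
k_3+\kappa(1+U/q^2)&\text{(BoLSA)},\\
3a(1+U/4)^2&\text{(BAgAl)}.
\end{cases}
\end{equation}
Now $X$ depends only on $\delta$ and $Y$ only on $\gamma$, both with positive
derivative. Thus $W_\gamma=0$ means
\[
X=-(1+f)Y,\qquad\text{and then}\qquad H_X=2(fX+X+Y)=-2f(2+f)Y .
\]
So $Y\ne0$, and $W_\delta$ and $\gamma$ have opposite signs. We are done if
$|\gamma|<\pi/2$, that is, if $|Y|<2q$. As $|Y|=|X|/(1+f)$, it suffices to show
that $2qf\ge|X|$. For BoLSA,
\[
2qf\ge2\kappa(q+X^2/q)\ge4\kappa|X|\ge|X| .
\]
For BAgAl, $2qf\ge6aq(1+X^2/4)\ge6aq|X|$, and
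\[
(6aq)^3=8\max\Big\{\frac{k_1}{k_2},\,2\sqrt{\frac{k_3}{k_2}}\Big\}^3
\ge8\cdot\frac{k_1}{k_2}\cdot\frac{4k_3}{k_2}=32\kappa^2>1 .\qedhere
\]
\end{proof}

\section{Closed-Loop Decay and Explicit Rates}\label{sec:decay}

Theorem~\ref{thm:main} is now proved. The proofs in \cite{tkk} also address
decay along the closed loop, which Definition~\ref{def:clf} does not require.
The form \eqref{eq:osc} yields this as well, by one calculation for both
passivity-based laws. Adding a weighted energy to an auxiliary term is the
usual way to make a Lyapunov function strict \cite{malisoff}. The term
$(X+Y)^2$ comes from \cite{tkk}, and a weight that depends on the size of the
initial state is used in \cite{han}.

\begin{proposition}\label{prop:decay}
Let the gains be positive, with $\kappa\ge1$ for BoLSA and BAgAl.
\begin{enumerate}
\item[(i)] Every composite of $W$ has a negative derivative along
\eqref{eq:loop} on $\Sigma\setminus\{0\}$, provided that, for BAgAl, $a$ is any
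constant with
\[
a\ge a_*:=\frac{\max\{k_1q,\sqrt{k_1k_3}\}}{3k_2q^2}.
\]
The value of $a$ in \eqref{eq:Wbagal} qualifies if $k_3\le\max\{k_1,4k_2\}$.
\item[(ii)] With $U_0=U(0)$, every solution starting in $\hat{\mathcal S}$
satisfies
\[
U(t)\le3U_0e^{-\lambda t},\qquad
\rho(t)\le\rho_0\exp\Big(\frac{3k_1(k_2^2+q^{-2})U_0}{\lambda}-k_1t\Big).
\]
For \eqref{eq:back}, $\lambda=2\min\{k_4,\,k_1k_2/\sqrt{1+4k_2^2U_0}\}$. For
\eqref{eq:pass}, $\lambda=k_2/(3M+6)$, where
$M=\kappa(1+U_0/4)(1+U_0/(4q^2))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\dot V=-2k_1p_1\rho^2\cos^2\gamma+p_2\dot W$, part (i) holds whenever
$\dot W$ is negative definite in $(X,Y)$. By \eqref{eq:osc},
$\dot U=-2dX^2-2kY^2$, so $U\le U_0$. For \eqref{eq:back}, this gives (i) and
$\dot U\le-\lambda U$.

For \eqref{eq:pass}, let $H=F(U)+(X+Y)^2$ with any $F\in C^1$, and put
$f=F'(U)$ and $h=\kappa\Delta'\psi$. By \eqref{eq:osc},
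\begin{equation}\label{eq:Hdot}
-\frac{\dot H}{2k_2}=hX^2+XY+(1+f-h)Y^2 .
\end{equation}
With $s=Y^2/(4q^2)$ we have $\psi=(1-s)/(1+s)^2\le1$. Also
$\psi\ge\frac12-s$, because
$2(1+s)^2(\psi-\frac12+s)=(1-s)^2+2s^2+2s^3$. Use the lower bound in $hX^2$ and
the upper bound in $hY^2$. As $\kappa\Delta'\ge1$, we obtain
\begin{equation}\label{eq:weight}
f\ge\kappa\Delta'\Big(1+\frac{X^2}{4q^2}\Big)
\quad\Longrightarrow\quad
\dot H\le-k_2\big[(X+Y)^2+Y^2\big]\le-\frac{k_2}{3}U .
\end{equation}
The function $f$ in \eqref{eq:H} meets this condition for BoLSA, where
$\Delta'=1$. It meets it for BAgAl, where $\Delta'=1+X^2/4$, if
$3a\ge\kappa\max\{1,q^{-2}\}=3a_*$. This proves (i). The choice $F(U)=MU$ meets
the condition on $\{U\le U_0\}$. Then $MU\le H\le(M+2)U$ and
$\dot H\le-\lambda H$, which give the bound on $U$ because $M\ge1$.

Finally, for all four laws,
$\rho(t)=\rho_0\exp(-k_1t+k_1\int_0^t\sin^2\gamma\,\mathrm d\tau)$ and
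$\sin^2\gamma\le(k_2|X|+|Y|/q)^2\le(k_2^2+q^{-2})U$. Integrating the bound on
$U$ gives the bound on $\rho$.
\end{proof}

\paragraph{a) The BAgAl function can increase along its closed loop.}
Some restriction on $a$ is needed in Proposition~\ref{prop:decay}(i). Take
$k_1=k_2=1$ and $k_3=10^4$, as \cite[Thm.~3]{tkk} allows. Then $\kappa=100$,
$q=10^{-2}$, and \eqref{eq:Wbagal} gives $3a=2\cdot10^4$. At $\gamma=2\pi/3$ we
have $\psi=-1/8$ and $Y^2=12q^2$. The right side of \eqref{eq:Hdot} is then a
quartic in $X$ with leading coefficient $-\frac{25}{8}+\frac32<0$. Hence
$\dot W>0$ for $\delta$ near $\pi$. The composites of $W$ are nevertheless
strict CLFs, by Theorem~\ref{thm:main}. This example concerns the function
printed in \cite{tkk}; the one in \cite[Table~IV]{part1} is scaled differently.

\paragraph{b) Composites need not have a class $\mathcal K$ decay rate.}
Proposition~1 of \cite{tkk} asserts that every composite satisfies
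$\dot V\le-\alpha(V)$ for some $\alpha\in\mathcal K$. This fails for
$V=\ln(1+\rho^2+W)$. At $(\delta,\gamma)=(0,\pi/2)$, letting $\rho\to\infty$
gives $V\to\infty$ and $\dot V=\dot W/(1+\rho^2+W)\to0$. The inequality is not
part of the statements of \cite[Thms.~1--3]{tkk}, and our proof does not use
it.

\section{Comparing the Proofs}

For the backstepping laws, \cite{tkk} proceeds from the error system to a class
$\mathcal K$ decay rate for $W$, transfers it to the composites, and integrates
a comparison equation. We keep only the error system. Stability then follows
from the energy, and the CLF property from the signs of $W_\delta$ and
$\sin2\gamma$ on $z=0$.

The saving is larger for the passivity-based laws. Section~\ref{sec:main} never
computes the time derivative of $(X+Y)^2$. It therefore needs neither the
trigonometric lemma nor the domination of indefinite terms by powers of $U$.
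The single estimate $|X|\le2qf$ replaces them, and it covers BAgAl together
with BoLSA. The price is that the function $\beta$ in Section~\ref{sec:main} is
not explicit. Proposition~\ref{prop:decay}(ii) supplies explicit bounds,
without LaSalle's principle, for all the gains allowed in \cite{tkk}.

\begin{thebibliography}{99}\small

\bibitem{aicardi} M.~Aicardi, G.~Casalino, A.~Bicchi, and A.~Balestrino,
``Closed loop steering of unicycle like vehicles via Lyapunov techniques,''
\emph{IEEE Robotics \& Automation Magazine}, vol.~2, no.~1, pp.~27--35, 1995.

\bibitem{artstein} Z.~Artstein, ``Stabilization with relaxed controls,''
\emph{Nonlinear Analysis}, vol.~7, no.~11, pp.~1163--1173, 1983.

\bibitem{astolfi} A.~Astolfi, ``Discontinuous control of nonholonomic
systems,'' \emph{Systems \& Control Letters}, vol.~27, no.~1, pp.~37--45, 1996.

\bibitem{brockett} R.~W. Brockett, ``Asymptotic stability and feedback
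stabilization,'' in \emph{Differential Geometric Control Theory}.
Birkh\"auser, 1983, pp.~181--191.

\bibitem{coron} J.-M. Coron, ``Global asymptotic stabilization for controllable
systems without drift,'' \emph{Mathematics of Control, Signals and Systems},
vol.~5, no.~3, pp.~295--312, 1992.

\bibitem{han} T.~Han and B.~Wang, ``Safety-critical stabilization of
force-controlled nonholonomic mobile robots,'' \emph{IEEE Control Systems
Letters}, vol.~8, pp.~2469--2474, 2024.

\bibitem{hespanha} J.~P. Hespanha and A.~S. Morse, ``Stabilization of
nonholonomic integrators via logic-based switching,'' \emph{Automatica},
vol.~35, no.~3, pp.~385--393, 1999.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed.
Prentice Hall, 2002.

\bibitem{part2} K.~H. Kim, V.~Todorovski, and M.~Krsti\'c, ``Nonholonomic robot
parking by feedback---Part II: Nonmodular, inverse optimal, adaptive,
prescribed/fixed-time or safe designs,'' arXiv:2511.15219, 2025.

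\bibitem{kkk} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c,
\emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{malisoff} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict
Lyapunov Functions}. Springer, 2009.

\bibitem{vessel} K.~Y. Pettersen and M.~Krsti\'c, ``Control of underactuated
surface vessels---Part I: Stabilization in polar coordinates,''
arXiv:2611.28620, 2026.

\bibitem{restrepo} E.~Restrepo, A.~Lor\'ia, I.~Sarras, and J.~Marzat,
``Leader-follower consensus of unicycles with communication range constraints
via smooth time-invariant feedback,'' \emph{IEEE Control Systems Letters},
vol.~5, no.~2, pp.~737--742, 2020.

\bibitem{sontag} E.~D. Sontag, ``A `universal' construction of Artstein's
theorem on nonlinear stabilization,'' \emph{Systems \& Control Letters},
vol.~13, no.~2, pp.~117--123, 1989.

\bibitem{part1} V.~Todorovski, K.~H. Kim, A.~Astolfi, and M.~Krsti\'c,
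``Nonholonomic robot parking by feedback---Part I: Modular strict CLF
designs,'' arXiv:2511.15119, 2025.

\bibitem{tkk} V.~Todorovski, K.~H. Kim, and M.~Krsti\'c, ``Modular design of
strict control Lyapunov functions for global stabilization of the unicycle in
polar coordinates,'' arXiv:2509.25575, 2025.

\bibitem{wang} B.~Wang, T.~Han, and G.~Wang, ``Further results on
safety-critical stabilization of force-controlled nonholonomic mobile robots,''
arXiv:2510.14931, 2025.

\end{thebibliography}
\end{document}
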